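# Projection Free Online Learning over Smooth Sets with Logarithmically Many Oracle Calls in Total

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Gradient Descent (OGD) can be run without projections when its domain is described by a smooth convex constraint. The method of Levy and Krause (2019) does so with $O(\log T)$ value and gradient calls to the constraint in each round, and its regret exceeds that of OGD by a curvature factor. We give an approximate projection that removes this factor. When either the losses or the constraint are strongly convex, it needs only $O(\log T)$ calls over the entire game, independently of the dimension. We also prove lower bounds. For convex losses and a constraint of condition number $\kappa$, the number of calls that a deterministic player needs for $O(\sqrt T)$ regret is $\frac{\ln T}{2\ln(\kappa/(\kappa-1))}$, up to an additive term independent of $T$. The procedure works in any matrix norm, so it also applies to Online Newton Step.

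## 1 Introduction

OGD (Zinkevich, 2003) attains the optimal regret rates for convex losses and for strongly convex losses (Hazan et al., 2007). Its gradient step is cheap, but the projection that follows may dominate the running time. We study domains of the form
$$\mathcal K=\{x\in\mathbb R^d:\ h(x)\le 0\},\tag{1}$$
where $h$ is smooth and convex. The player learns about $\mathcal K$ through *calls*, each of which returns $h(y)$ and $\nabla h(y)$ at a chosen point $y$.

Levy and Krause (2019) designed an approximate projection for this setting. For $G$-Lipschitz losses on a set of diameter $D$ and curvature $\mu$, it gives regret $O((1+\mu D)GD\sqrt T)$. For $H$-strongly convex losses it gives $O((1+\mu D)(G^2/H)\log T)$. Both results use $O(T\log T)$ calls. For an ellipsoid, $\mu D$ is twice the condition number, and a call is a matrix-vector product. We ask whether the factor $\mu D$ is needed, and how few calls suffice.

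**Contribution:** We introduce a procedure, LazyProj, that satisfies the one-step inequality of an exact projection up to a telescoping term (Theorem 3.1). On every smooth set it removes $\mu$ from the leading term of the regret. The table lists the cases in which it also needs only logarithmically many calls. Here $\kappa$ is the condition number of $h$, $\gamma=1-1/\kappa$ and $\chi=\mu G/H$. Note that $1/\ln(1/\gamma)\le\kappa$.

| Losses | Smooth constraint $h$ | Regret | Calls in total |
|---|---|---|---|
| convex | strongly convex | $2GD\sqrt T$ | $\lceil \ln(1+\sqrt T)/\ln(1/\gamma)\rceil$ |
| $H$-strongly convex | convex | $(G^2/H)(2+\ln T)$ | $\lceil(2\chi+\frac12)\ln(1+T)\rceil$ |
| $\alpha$-exp-concave | strongly convex | $O((\alpha^{-1}+GD)\,d\log T)$ | $\lceil \ln(1+T)/\ln(1/\gamma)\rceil$ |

Every point played is feasible. In the first two rows, the remaining work is $O(d)$ per round and per call. The third row addresses the extension to Online Newton Step (ONS) that Levy and Krause left open.

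These call counts are sharp. The first is optimal for deterministic players up to an additive term independent of $T$, already on ellipsoids, and randomization cannot improve its leading constant. For strongly convex losses, $c\ln T$ calls suffice for logarithmic regret if $c>\chi+\frac12$. If $c<\chi-3$, every deterministic player can be forced to suffer polynomial regret.

**Related work:** Mahdavi et al. (2012) treated constraints of the form (1) in stochastic optimization, with a call in each round and one final projection. In the online setting, Mhammedi (2022) and Garber and Kretzu (2022) obtained $O(\sqrt T)$ regret from separation oracles, with a factor depending on the asphericity of the set. Mhammedi (2024) moved this factor to a lower order term, at the price of a leading term $\tilde O(\sqrt{dT})$. Mhammedi and Gatmiry (2023) treated exp-concave losses by a reduction to a ball.

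The closest subsequent result in our oracle model is due to Hutchinson and Alizadeh (2025). They use one call per round and stay feasible, with $O(\sqrt T)$ regret multiplied by a factor depending on the constraint. All of these online methods allow nonsmooth sets, and their guarantees use at least linearly many calls. For linear optimization oracles, Aggarwal (2026) determined the dimension-free regret under a total budget. There, $O(\sqrt T)$ regret on general sets takes polynomially many calls.

Several of our ingredients are known. The inner balls come from the moving balls method of Auslender et al. (2010). Hutchinson and Alizadeh (2024) used quadratic models of a smooth, strongly convex constraint in online learning, with feedback in every round. Between calls we perform lazy projection (Zinkevich, 2003), also called dual averaging (Nesterov, 2009). Reusing one gradient of a smooth function over many cheap steps is the idea of gradient sliding (Lan, 2016). Our lower bounds use resisting oracles (Nemirovski and Yudin, 1983) and, like Aggarwal (2026), exploit feasibility on an indistinguishable smaller set. What we add is a rule for when to call the oracle, its amortized analysis, and constructions that match its rate.

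## 2 Setting and Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $(s)_+=\max\{s,0\}$. The Euclidean projection onto $C$ is $\Pi_C$. For $A\succ0$ let
$$|g|_A:=\sqrt{\|A\|}\,\|g\|_{A^{-1}}.$$
This equals $\|g\|$ when $A$ is a multiple of the identity. Arithmetic is exact.

**Online learning:** In round $t=1,\dots,T$ the player picks $x_t\in\mathcal K$. The adversary then picks a convex loss $f_t$, and the player observes a subgradient $g_t$ of $f_t$ at $x_t$. Subgradients have norm at most $G$ on $\mathcal K$. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

**Smooth sets:** The set $\mathcal K$ in (1) is compact with diameter $D$. For some $0\le\sigma<\beta$ and all $x,y\in\mathbb R^d$,
$$\tfrac\sigma2\|y-x\|^2\le h(y)-h(x)-\nabla h(x)\cdot(y-x)\le\tfrac\beta2\|y-x\|^2.\tag{2}$$
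The case $\sigma=0$ is the class of Levy and Krause. As in their work, the curvature
$$\mu:=\max_{x\in\partial\mathcal K}\beta/\|\nabla h(x)\|$$
is assumed finite. We put $\gamma=1-\sigma/\beta$ and, if $\sigma>0$, $\kappa=\beta/\sigma$. The player is given $\beta$, $\sigma$ and a point $x_1\in\mathcal K$.

If $\sigma>0$, then
$$\mu D\le2\kappa.\tag{3}$$
Indeed, for every $x\in\partial\mathcal K$, the left inequality in (2) places $\mathcal K$ in a ball of radius $\|\nabla h(x)\|/\sigma$. Throughout, $\mu$ and $D$ may be replaced by upper bounds, provided that (3) still holds when $\sigma>0$.

**Preliminaries:** One call at $a\in\mathcal K$ determines the closed ball $\mathcal B(a)$ whose center and radius are given by
$$c=a-\frac{\nabla h(a)}\beta,\qquad r^2=\frac{\|\nabla h(a)\|^2}{\beta^2}-\frac{2h(a)}\beta.$$

**Lemma 2.1.** *For every $a\in\mathcal K$:*

1. *$a\in\mathcal B(a)\subseteq\mathcal K$.*
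2. *$\|u-c\|^2-r^2\le\gamma\|u-a\|^2$ for all $u\in\mathcal K$.*
3. *$r\ge1/\mu$.*

*Proof.* For every $y$,
$$\tfrac\beta2\left(\|y-c\|^2-r^2\right)=h(a)+\nabla h(a)\cdot(y-a)+\tfrac\beta2\|y-a\|^2.$$
By (2), the right side lies between $h(y)$ and $h(y)+\frac{\beta-\sigma}2\|y-a\|^2$. This gives parts 1 and 2.

For part 3, let $b=\nabla h(a)$. Choose $y\in\partial\mathcal K$ on the ray from $a$ in direction $b$, or any boundary point if $b=0$. Then $b\cdot(y-a)=\|b\|\|y-a\|$ and $h(y)=0$. Let $b'=\nabla h(y)$. Since $h$ is convex and $\beta$-smooth, we have (Nesterov, 2004, Theorem 2.1.5)
$$\|b'-b\|\le\beta\|y-a\|,\qquad\|b'-b\|^2\le2\beta\big(h(y)-h(a)-b\cdot(y-a)\big).$$
Therefore
$$\frac{\beta^2}{\mu^2}\le\|b'\|^2=\|b\|^2+2b\cdot(b'-b)+\|b'-b\|^2\le\|b\|^2-2\beta h(a)=\beta^2r^2.\qquad\square$$

## 3 Lazy Approximate Projection

**Algorithm description:** LazyProj works inside the ball $\mathcal B(a)$ of its most recent call. We refer to $a$ as the *anchor*. Whatever part of a step is blocked by the ball is stored in a vector $p$, which is normal to the ball. When the associated Lagrange multiplier reaches a *threshold* $v$, the current point becomes the anchor and the threshold is raised. A *reserve* $\omega$ lets the online method supply an additional increase.

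Formally, a *state* is a tuple $(x,p,a,v,\omega)$ with $a\in\mathcal K$, $x\in\mathcal B(a)$, $v>0$, $\omega\ge0$, and
$$p=\nu(x-c),\qquad0\le\nu\le v,\qquad\nu=0\ \text{ unless }\ \|x-c\|=r.\tag{4}$$
Here $c$ and $r$ belong to $\mathcal B(a)$. In particular, $\|p\|=\nu r$.

Given $g\in\mathbb R^d$ and $A\succ0$, let $M=A+\omega I$. The *move of size* $\tau\ge0$ replaces $(x,p)$ by
$$x(\tau)=\arg\min_{y\in\mathcal B(a)}\Big\{(\tau g-p)\cdot y+\tfrac12\|y-x\|_M^2\Big\},\qquad p(\tau)=p-\tau g-M(x(\tau)-x).\tag{5}$$
The *load* of this move is $\tau|g|_A$.

> **Algorithm 1: LazyProj**
>
> **Input:** a state, a vector $g$ and a matrix $A\succ0$.
>
> Set $\theta\leftarrow1$ and repeat:
>
> 1. If $\|p(\theta)\|\le vr$, make the move of size $\theta$ and **return** the state.
> 2. Otherwise, find $\tau\in[0,\theta)$ with $\|p(\tau)\|=vr$. Make the move of size $\tau$ and set $\theta\leftarrow\theta-\tau$.
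> 3. *Refresh:* set $a\leftarrow x$, $p\leftarrow0$, $v\leftarrow(v+\omega)/\gamma$, and then $\omega\leftarrow0$. Call the oracle at $a$.

To see why this should work, note that by Lemma 2.1 the ball misses a comparator $u$ by an amount controlled by $\gamma\|u-a\|^2$. At a refresh, the curvature of the ball returns a term $\|u-x\|^2$ at the new anchor. This term pays for the error of the next ball, even if the threshold grows by the factor $1/\gamma$. We track the balance with the potential
$$E(u):=\frac\omega2\|x-u\|^2+\frac{\gamma v}2\|a-u\|^2+p\cdot(x-u).$$

**Theorem 3.1.** *Algorithm 1 terminates and returns a state. Denote its point by $x^+$ and its potential by $E^+$. Then $x^+\in\mathcal K$, and the following hold.*

*(a) For all $u\in\mathcal K$, we have $E^+(u)\ge0$ and*
$$g\cdot(x-u)\le\tfrac12\|x-u\|_A^2-\tfrac12\|x^+-u\|_A^2+\tfrac12\|g\|_{A^{-1}}^2+E(u)-E^+(u).\tag{6}$$

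*(b) Consider successive invocations, between which only $\omega$ may be changed. Starting from a state with $p=0$ and threshold $v$, a refresh can occur only after moves of total load at least $v/\mu$. Every refresh is followed by moves of positive total load in the same invocation.*

Without its last two terms, (6) is the usual inequality for the exact projection of $x-A^{-1}g$ onto $\mathcal K$ in the norm $\|\cdot\|_A$. The potential does not depend on $A$, so it telescopes even when the norm changes between rounds.

**Efficient implementation:** Let $z(\tau)=x+M^{-1}(p-\tau g)$. Then $x(\tau)$ is the projection of $z(\tau)$ onto $\mathcal B(a)$ in the $M$-norm. By the optimality conditions, $\|p(\tau)\|=vr$ holds exactly when
$$\big\|(M+vI)^{-1}M(z(\tau)-c)\big\|^2=r^2,$$
which is a quadratic equation in $\tau$. If $A$ is a multiple of the identity, each pass through the loop therefore takes $O(d)$ operations. For general $A$, it takes a constant number of linear solves and matrix-norm projections onto a Euclidean ball.

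### 3.1 Proof of Theorem 3.1

We use one lemma for moves and one for refreshes.

**Lemma 3.1.** *Suppose that a move of size $\tau$ takes $(x,p,E)$ to $(x',p',E')$. Then, for all $u$,*
$$\tau g\cdot(x-u)\le\tfrac12\|x-u\|_A^2-\tfrac12\|x'-u\|_A^2+E(u)-E'(u)+\tfrac{\tau^2}2\|g\|^2_{A^{-1}}.$$
*Moreover, $\|x'-x\|_A\le\tau\|g\|_{A^{-1}}$ and $\|p'-p\|\le\tau|g|_A$.*

**Lemma 3.2.** *In every state, $E(u)\ge\frac{\omega+\nu}2\|x-u\|^2$ for all $u\in\mathcal K$. A refresh does not increase $E(u)$ for such $u$.*

*Proof of Theorem 3.1.* The optimality conditions of (5) show that $p(\tau)$ is a nonnegative multiple of $x(\tau)-c$, and that it vanishes if $x(\tau)$ is interior to the ball. Both $x(\tau)$ and $p(\tau)$ are continuous in $\tau$, and (4) gives $(x(0),p(0))=(x,p)$. Since $\|p\|\le vr$, the value $\tau$ in step 2 exists. Each step thus preserves (4), and Lemma 2.1 gives feasibility.

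A refresh requires $\|p\|=vr\ge v/\mu$. By Lemma 3.1, a move changes $p$ by at most its load. This proves the first claim of (b). The second holds because step 2 is reached only if $g\ne0$, and it chooses $\tau<\theta$. Thresholds never decrease, and the moves of one invocation have total load at most $|g|_A$. Hence the algorithm terminates.

For (a), let the moves have sizes $\tau_1,\dots,\tau_m$, which sum to 1, and let move $j$ start at $y_j$. Lemma 3.1 gives
$$g\cdot(x-y_j)\le\|g\|_{A^{-1}}\|x-y_j\|_A\le\|g\|_{A^{-1}}^2\sum_{i<j}\tau_i.$$
Now write
$$g\cdot(x-u)=\sum_j\tau_j\,g\cdot(y_j-u)+\sum_j\tau_j\,g\cdot(x-y_j).$$
Apply Lemma 3.1 to the first sum. Refreshes leave the current point unchanged and do not increase the potential, so the distances and potentials telescope. The total coefficient of $\|g\|_{A^{-1}}^2$ is
$$\tfrac12\sum_j\tau_j^2+\sum_{i<j}\tau_i\tau_j=\tfrac12.$$
This proves (6). Nonnegativity follows from Lemma 3.2. $\square$

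#### 3.1.1 Proofs of the lemmas

*Proof of Lemma 3.1.* Let $\Delta=x'-x$. By (5),
$$\tau g=p-p'-M\Delta.\tag{7}$$
The vectors $p$ and $p'$ are outer normals to the ball at $x$ and $x'$, so $p\cdot\Delta\le0\le p'\cdot\Delta$. Taking the inner product of (7) with $x'-u$ gives
$$\tau g\cdot(x'-u)\le p\cdot(x-u)-p'\cdot(x'-u)+\tfrac12\|x-u\|_M^2-\tfrac12\|x'-u\|_M^2-\tfrac12\|\Delta\|_M^2.$$
Add the inequality $-\tau g\cdot\Delta\le\frac{\tau^2}2\|g\|_{M^{-1}}^2+\frac12\|\Delta\|_M^2$. Since $M=A+\omega I\succeq A$, and $a,v,\omega$ are unchanged, the first claim follows.

Next, (7) and $(p'-p)\cdot\Delta\ge0$ imply
$$\tau^2\|g\|_{M^{-1}}^2\ge\|p'-p\|_{M^{-1}}^2+\|\Delta\|_M^2.$$
This gives $\|\Delta\|_A\le\tau\|g\|_{A^{-1}}$ and $\|p'-p\|\le\tau|g|_M$. Finally, $|g|_M\le|g|_A$, because $\frac{\|A\|+\omega}{\lambda+\omega}\le\frac{\|A\|}\lambda$ for each eigenvalue $\lambda$ of $A$. $\square$

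*Proof of Lemma 3.2.* The bound is immediate if $\nu=0$. Otherwise $\|x-c\|=r$, and Lemma 2.1 gives
$$\|u-x\|^2-2(x-c)\cdot(x-u)=\|u-c\|^2-r^2\le\gamma\|u-a\|^2.$$
Hence $p\cdot(x-u)\ge\frac\nu2\|x-u\|^2-\frac{\gamma\nu}2\|a-u\|^2$. The bound follows because $\nu\le v$.

Just before a refresh we have $\nu=v$, so $E(u)\ge\frac{\omega+v}2\|x-u\|^2$. The right side is exactly the potential after the refresh. $\square$

## 4 Regret Guarantees

### 4.1 Convergence Guarantees

The online method has parameters $v_0>0$, $\delta\ge0$ and matrices $0\preceq A_0\preceq A_1\preceq\cdots$ with $A_1\succ0$. It calls the oracle at $x_1$ and starts from the state $(x_1,0,x_1,v_0/\gamma,0)$. In round $t$ it plays the current point $x_t$, observes $g_t$, and performs
$$\omega\leftarrow\omega+\delta,\qquad\text{state}\leftarrow\mathrm{LazyProj}(\text{state},g_t,A_t).\tag{8}$$
All counts below include the initial call. For an integer $N\ge1$, define
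$$S_N:=\sum_{k=1}^N\gamma^{-k}=\begin{cases}N&\text{if }\sigma=0,\\ \kappa(\gamma^{-N}-1)&\text{if }\sigma>0.\end{cases}$$

**Theorem 4.1 (Convex losses).** *Take $A_t=(G\sqrt T/D)I$, $\delta=0$ and $v_0=\mu GT/S_N$. Then (8) makes at most $N$ calls, and*
$$\mathrm{Regret}_T\le GD\sqrt T+\frac{\mu GD^2T}{2S_N}.$$
*If $\sigma>0$, the last term is at most $GDT/(\gamma^{-N}-1)$. In particular, $N=\lceil\ln(1+\sqrt T)/\ln(1/\gamma)\rceil$ gives $\mathrm{Regret}_T\le2GD\sqrt T$.*

On an arbitrary smooth set, the choice $N=T$ gives regret at most $GD\sqrt T+\mu GD^2/2$. The next theorem also holds on every smooth set, and its algorithm needs none of $\mu,G,D,T$.

**Theorem 4.2 (Strongly convex losses).** *Let the losses be $H$-strongly convex, and let $\chi=\mu G/H$ and $\varepsilon\in(0,1)$. Take $\sigma=0$, $A_t=(1-\varepsilon)HtI$ and $\delta=v_0=\varepsilon H$. Then*
$$\mathrm{Regret}_T\le\frac{G^2}H\left(\frac{1+\ln T}{2(1-\varepsilon)}+2\varepsilon\right),$$
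*and the number of calls is at most*
$$\left\lceil\frac{\ln(1+T)}{\ln(1+\varepsilon/\chi)}\right\rceil\le\left\lceil\Big(\frac\chi\varepsilon+\frac12\Big)\ln(1+T)\right\rceil.$$

The table in the introduction uses $\varepsilon=1/2$.

**Theorem 4.3 (Exp-concave losses).** *Let each $f_t$ be differentiable, with $e^{-\alpha f_t}$ concave on $\mathcal K$. Put $\zeta=\frac12\min\{\alpha,\frac1{4GD}\}$ and $\Lambda=d\ln(1+T)$. Take*
$$A_t=\frac I{\zeta D^2}+\zeta\sum_{s\le t}g_sg_s^\top,\qquad\delta=0,\qquad v_0=\frac{\mu GT(1+\sqrt\Lambda)}{S_N}.$$
*Then (8) makes at most $N$ calls, and*
$$\mathrm{Regret}_T\le\frac{1+\Lambda}{2\zeta}+\frac{\mu GD^2T(1+\sqrt\Lambda)}{2S_N}.$$
*If $\sigma>0$ and $N=\lceil\ln(1+T)/\ln(1/\gamma)\rceil$, the last term is at most $GD(1+\sqrt\Lambda)$.*

For $\sigma=0$ and $N=T$, the curvature enters only through the lower order term $O(\mu GD^2\sqrt{d\log T})$.

### 4.2 Applications: Quadratic Constraints

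Let $h(x)=x^\top Qx-b$ with $b>0$. Compactness forces $Q\succ0$, so we may take $\sigma>0$. With $\beta=2\lambda_{\max}(Q)$ and $\sigma=2\lambda_{\min}(Q)<\beta$, the number $\kappa$ is the condition number of $Q$, and $\mu D=2\kappa$. Bounds on these two eigenvalues are enough to run the method.

Here Levy and Krause (2019) guarantee regret $O(\kappa GD\sqrt T)$ in time $O(d^2T\log T)$. Theorem 4.1 guarantees regret $2GD\sqrt T$ in time $O(dT+\kappa d^2\log T)$, also without factorizing $Q$. For large $T$, this is the running time of unconstrained gradient descent.

### 4.3 Proof of Theorem 4.1

We begin with two facts about (8).

*Regret.* The initial potential is $\frac{v_0}2\|x_1-u\|^2$. Increasing $\omega$ in round $t$ adds $\frac\delta2\|x_t-u\|^2$ to the potential. Summing (6) and dropping the final nonpositive terms gives, for all $u\in\mathcal K$,
$$\sum_{t=1}^Tg_t\cdot(x_t-u)\le\tfrac12\|x_1-u\|^2_{A_0+v_0I}+\tfrac12\sum_{t=1}^T\Big(\|x_t-u\|^2_{A_t-A_{t-1}+\delta I}+\|g_t\|^2_{A_t^{-1}}\Big).\tag{9}$$

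*Calls.* If $\delta=0$, the threshold after the $k$-th call is $v_0\gamma^{-k}$. By Theorem 3.1(b), an $(N+1)$-st call would force the total load to be strictly larger than $v_0S_N/\mu$. Hence
$$v_0S_N\ge\mu\sum_{t=1}^T|g_t|_{A_t}\quad\Longrightarrow\quad\text{at most $N$ calls are made.}\tag{10}$$

In Theorem 4.1 we have $|g_t|_{A_t}\le G$, so (10) applies. By convexity and (9),
$$\mathrm{Regret}_T\le\frac{GD\sqrt T}2+\frac{v_0D^2}2+\frac{GD\sqrt T}2.$$
The statements for $\sigma>0$ follow from (3). $\square$

### 4.4 Proof of Theorem 4.2

Strong convexity gives $f_t(x_t)-f_t(u)\le g_t\cdot(x_t-u)-\frac H2\|x_t-u\|^2$. Together with the gradient bound, it also gives $\|x_1-u\|\le2G/H$. Since $A_0=0$ and $A_t-A_{t-1}+\delta I=HI$, inequality (9) yields
$$\mathrm{Regret}_T\le\frac{\varepsilon H}2\cdot\frac{4G^2}{H^2}+\sum_{t=1}^T\frac{G^2}{2(1-\varepsilon)Ht}.$$
This proves the regret bound.

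Let $Gs_k$ be the total load of the moves before the $k$-th refresh, and let $s_0=0$. If this refresh occurs in round $t$, then $s_k<t$. Since $\gamma=1$, refreshes preserve $v+\omega$. The new threshold is therefore $\varepsilon H(1+t)\ge\varepsilon H(1+s_k)$. The initial threshold satisfies the same bound with $k=0$. By Theorem 3.1(b),
$$s_{k+1}-s_k\ge\frac{\varepsilon H(1+s_k)}{\mu G}=\frac\varepsilon\chi(1+s_k).$$
If there are $m$ refreshes, then $(1+\varepsilon/\chi)^m\le1+s_m<1+T$. This bounds the number of calls, which is $m+1$. The simplified bound uses $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$. $\square$

### 4.5 Proof of Theorem 4.3

Lemma 3 of Hazan et al. (2007) states that, under our assumptions and with this $\zeta$, every $u\in\mathcal K$ satisfies
$$f_t(x_t)-f_t(u)\le g_t\cdot(x_t-u)-\tfrac\zeta2\big(g_t\cdot(x_t-u)\big)^2.$$
The negative term cancels $\frac12\|x_t-u\|^2_{A_t-A_{t-1}}$ in (9). By the matrix determinant lemma and $A_T\preceq(1+T)A_0$,
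$$\zeta\sum_t\|g_t\|^2_{A_t^{-1}}=\sum_t\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\ln\frac{\det A_T}{\det A_0}\le\Lambda.$$
Thus $\mathrm{Regret}_T\le(1+\Lambda)/(2\zeta)+v_0D^2/2$.

To bound the load, use $\sqrt{\|A_t\|}\le\sqrt{\|A_0\|}+G\sqrt{\zeta T}$ and $\sqrt{\|A_0\|}\,\|g_t\|_{A_t^{-1}}\le G$. Cauchy–Schwarz gives
$$\sum_t|g_t|_{A_t}\le GT+G\sqrt{\zeta T}\sqrt{T\Lambda/\zeta}=GT(1+\sqrt\Lambda).$$
Now (10) bounds the calls, and (3) gives the last statement. $\square$

## 5 The Number of Calls Is Optimal

In this section the player receives $x_1=0$ and the scalar parameters, with $\mu$ and $D$ given as upper bounds. It may query any point, sees each entire loss function after playing, and has unlimited computation. It makes at most $N\ge1$ calls. On every instance consistent with its parameters, it must play feasible points, almost surely if it is randomized.

**Theorem 5.1 (Convex losses).** *Let $0<\sigma<\beta$ and $\mu D=2\kappa$.*

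*(a) Let $d\ge2N+1$. For every deterministic player there are a quadratic constraint and linear losses with*
$$\mathrm{Regret}_T\ge\frac{GDT\,\gamma^{N+1}}{4\sqrt\kappa}.$$
*This holds even if the player knows that $h$ is quadratic.*

*(b) Let $d\ge N+32\kappa N(N+1)\gamma^{-2(N+1)}$. For every randomized player there are a constraint and a fixed sequence of convex losses with*
$$\mathbb E\,\mathrm{Regret}_T\ge\Big\lfloor\frac T{N+1}\Big\rfloor\frac{GD\,\gamma^{N+1}}{16\sqrt\kappa}.$$

Fix $C_0\ge2$. By Theorems 4.1 and 5.1(a), the smallest budget with which a deterministic player can guarantee regret $C_0GD\sqrt T$ in every dimension is
$$\frac{\ln T}{2\ln(1/\gamma)}+O_{\kappa,C_0}(1).$$
By part (b), randomized players need the same leading term.

**Theorem 5.2 (Strongly convex losses).** *Let $\sigma=0$, $D=3/\mu$, $\chi=\mu G/H>3$ and $d\ge2N+2$. For every deterministic player there are a constraint and $H$-strongly convex losses with*
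$$\mathrm{Regret}_T\ge\frac{HT}{8\mu^2}\Big(1+\frac1{\chi-3}\Big)^{-(N+1)}.$$

For $N\le c\ln T$ this is $\Omega(T^{1-c/(\chi-3)})$. In the other direction, Theorem 4.2 with $\varepsilon$ close to 1 gives logarithmic regret for every $c>\chi+\frac12$.

### 5.1 Two Tools

The first tool concerns closed convex sets $C$. The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex and 1-smooth, with gradient $y-\Pi_C(y)$ at $y$. This has the following consequence.

**Observation 5.1.** *Let $C'\subseteq C$ be closed and convex, and suppose that $\Pi_C(y)\in C'$. Then $\operatorname{dist}^2(\cdot,C)$ and $\operatorname{dist}^2(\cdot,C')$ have the same value and gradient at $y$.*

The second tool provides one comparator that beats the player however the calls are timed. Fix $\lambda>1$, $W>0$ and orthonormal vectors $e_0,\dots,e_N$. With $q=1-1/\lambda$, define
$$u_k=\sqrt{Wq^k/\lambda},\qquad u=\sum_{k=0}^Nu_ke_k,\qquad z_k=\sum_{j<k}u_je_j+\lambda u_ke_k,$$
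$$Q_k(x)=\sum_{j<k}(x\cdot e_j)^2+\lambda(x\cdot e_k)^2.$$
Note that $z_k$ depends only on $e_0,\dots,e_k$.

**Lemma 5.1.** *We have $\|u\|^2=W(1-q^{N+1})$. For every $k$ and $x$,*
$$z_k\cdot u=W,\qquad\|z_k\|^2\le\lambda W,\qquad z_k\cdot x\le\sqrt{W\,Q_k(x)}.$$

*Proof.* A geometric sum gives $\sum_{j<k}u_j^2=W(1-q^k)$. This proves the formula for $\|u\|^2$ and shows that $z_k\cdot u=Q_k(u)=W$. Next, $\|z_k\|^2\le\lambda Q_k(u)$. The last claim is Cauchy–Schwarz for the form $Q_k$. $\square$

### 5.2 Proof of Theorem 5.1

Let $R=D/2$, and let $B$ be the ball of radius $R$ about the origin. For a closed convex set $C\ni0$, put
$$h_C(x)=\tfrac\sigma2(\|x\|^2-R^2)+\tfrac{\beta-\sigma}2\operatorname{dist}^2(x,C).$$
This function satisfies (2). Its feasible set is
$$\mathcal K_C=\{x:\ \|x\|^2+(\kappa-1)\operatorname{dist}^2(x,C)\le R^2\}\subseteq B.$$
On the boundary of this set, strong convexity gives $\|\nabla h_C\|^2\ge2\sigma(0-\min h_C)=\sigma^2R^2$. The curvature is therefore at most $\kappa/R=\mu$, so every $h_C$ is a consistent instance.

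We use Lemma 5.1 with $\lambda=\kappa$ and $W=R^2/(1-\gamma^{N+1})$, so that $u\in B$. Set $\eta=\gamma^{N+1}/(4\sqrt\kappa)$. Since $(1-y)^{-1/2}\ge1+y/2$ on $[0,1)$,
$$Q_k(x)\le R^2\quad\Longrightarrow\quad\frac{W-z_k\cdot x}{\sqrt{\kappa W}}\ge\frac{\sqrt W-R}{\sqrt\kappa}\ge2\eta R.\tag{11}$$

*Part (a).* Take $C=\mathbb R^d$, so that $\mathcal K_C=B$. Denote the player's queries by $y_1,y_2,\dots$. After the $k$-th call, and at the start for $k=0$, let
$$V_k=\operatorname{span}(y_1,\dots,y_k,e_0,\dots,e_{k-1}),$$
and choose a unit vector $e_k\perp V_k$. This is possible because $d>2N$. In a round whose play is preceded by exactly $k$ calls, use the $G$-Lipschitz loss
$$f_t(x)=-G\,z_k\cdot x/\sqrt{\kappa W}.$$
If fewer than $N$ calls are made, complete the orthonormal sequence arbitrarily.

Consider such a round. By Observation 5.1, the quadratic constraint $h_{V_k}$ gives the same answers to the first $k$ queries. With the same losses, the player would choose the same $x_t$ on that instance. Hence $x_t\in\mathcal K_{V_k}$. Since $\operatorname{dist}(x_t,V_k)\ge|x_t\cdot e_k|$, we get $Q_k(x_t)\le R^2$. By (11), every round satisfies $f_t(x_t)-f_t(u)\ge GD\eta$. This proves (a).

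*Part (b).* Take $C=B$, so that again $\mathcal K_C=B$. Draw $e_0,\dots,e_N$ as a uniformly random orthonormal sequence. Split the rounds into consecutive segments $0,\dots,N$ of length $\lfloor T/(N+1)\rfloor$, with zero loss in any remaining rounds. In segment $k$ use
$$f_t(x)=G\,(W-z_k\cdot x)_+/\sqrt{\kappa W}.$$
All losses are nonnegative and vanish at $u$. Assign each call to the round of the next play. At least one segment contains no call.

Let $\mathcal E$ be the event that, for every $k$, each query $y$ assigned to a segment before $k$ satisfies $\Pi_B(y)\cdot e_k\le\eta R$. Such queries depend only on the player's randomness and on $e_0,\dots,e_{k-1}$. Given these, $e_k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Thus $\mathbb E(\Pi_B(y)\cdot e_k)^2\le R^2/(d-N)$. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{N(N+1)}{\eta^2(d-N)}\le\frac12.$$

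Let $C_k=\{x\in B:x\cdot e_k\le\eta R\}$. Run the player on each of the $N+1$ instances $h_{C_k}$, with the same losses and randomness. By Fubini's theorem, all these runs are feasible almost surely.

Suppose that $\mathcal E$ holds and that segment $k$ contains no call. By Observation 5.1, the runs on $h_B$ and $h_{C_k}$ agree through that segment. Each play $x_t$ in it therefore lies in $\mathcal K_{C_k}$. Obtain $\tilde x_t$ from $x_t$ by replacing its $e_k$-coordinate with $(x_t\cdot e_k-\eta R)_+$. This number is at most both $|x_t\cdot e_k|$ and $\operatorname{dist}(x_t,C_k)$, so $Q_k(\tilde x_t)\le R^2$. Moreover,
$$z_k\cdot(x_t-\tilde x_t)\le\kappa u_k\,\eta R\le\sqrt{\kappa W}\,\eta R.$$
By (11), $f_t(x_t)\ge G\eta R$ throughout the segment. The expected regret is thus at least $\frac12\lfloor T/(N+1)\rfloor G\eta R$. Some fixed choice of $e_0,\dots,e_N$ attains this bound. $\square$

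### 5.3 Proof of Theorem 5.2

Let $r=1/\mu$ and fix a unit vector $n$. Let $C=\{x:\ x\cdot n=0,\ \|x\|\le r/2\}$. For closed convex $C'$ with $0\in C'\subseteq C$, consider the constraint
$$\tfrac\beta2\big(\operatorname{dist}^2(x,C')-r^2\big).$$
It is convex and $\beta$-smooth. Its feasible set is the $r$-neighborhood of $C'$, which has curvature $\mu$ and diameter at most $3r$. The true instance uses $C'=C$.

Choose the vectors $e_k$ as in the proof of Theorem 5.1(a), but include $n$ in each $V_k$. Apply Lemma 5.1 with $\lambda=\chi-2$ and $W=r^2/4$. Then $u\in C$, so $u^*=rn+u$ is feasible. In a round whose play is preceded by exactly $k$ calls, use
$$f_t(x)=\tfrac H2\|x-m_k\|^2,\qquad m_k=\lambda rn+z_k.$$

We first check the gradient bound. A feasible $x$ is within distance $r$ of some $b\in C$. The vector $b-z_k$ is orthogonal to $n$ and has norm at most $\sqrt\lambda\,r$. Hence
$$\|x-m_k\|\le r+r\sqrt{\lambda^2+\lambda}\le(\lambda+2)r=G/H.$$

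For $y\in V_k$, the point $\Pi_C(y)$ is a multiple of $y-(y\cdot n)n$, so it lies in $C\cap V_k$. By Observation 5.1, the play $x=x_t$ must be within distance $r$ of $C\cap V_k$. This set is orthogonal to both $n$ and $e_k$. Writing $s=x\cdot n$, we obtain
$$s^2+(x\cdot e_k)^2\le r^2.$$
We now use $\|x\|^2\ge s^2+\sum_{j\le k}(x\cdot e_j)^2$ and add the nonpositive quantity $(\lambda-1)(s^2+(x\cdot e_k)^2-r^2)$. With Lemma 5.1 in the last step,
$$\begin{aligned}\|x\|^2-2m_k\cdot x&\ge\lambda(s^2-2rs)-(\lambda-1)r^2+Q_k(x)-2z_k\cdot x\\&\ge(1-2\lambda)r^2-W.\end{aligned}$$
For the comparator, Lemma 5.1 gives
$$\|u^*\|^2-2m_k\cdot u^*=(1-2\lambda)r^2-W-Wq^{N+1}.$$
Thus $f_t(x_t)-f_t(u^*)\ge\frac H2Wq^{N+1}$ in every round. Since $1/q=1+1/(\chi-3)$, the theorem follows. $\square$

**Stronger oracles:** Theorems 5.1(a) and 5.2 remain true if a call at $y$ also returns $\Pi_{\mathcal K}(y)$. In both constructions, the projection of a point of $V_k$ lies in $\mathcal K\cap V_k$. This intersection is contained in the smaller feasible set, so the two instances still give identical answers.

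## 6 Conclusion

LazyProj removes the curvature factor from projection free online learning over smooth sets, for both OGD and ONS. Strong convexity of either the losses or the constraint reduces the total number of calls to $\Theta(\log T)$. For strongly convex constraints and convex losses, we determined the leading constant exactly. For strongly convex losses, we determined it for deterministic players within an additive $7/2$, and the randomized case remains open. Our method takes $\beta$ and $\sigma$ as inputs, and we do not know how many calls are needed to adapt to them.
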